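\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Hmin}{H_{\mathrm{min}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cube}{\{-1,1\}}

\begin{document}

\title{A Simpler Dequantization of Short-Path Algorithms\\ for MAX-E$k$-LIN2 and MAX-$k$-CSP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Le Gall and Tamaki (2026) showed that the known bounds for short-path quantum algorithms on MAX-E$k$-LIN2 and MAX-$k$-CSP do not give a super-quadratic speedup. They did so by designing classical algorithms that run in time $2^{(1-c)n+o(n)}$. For MAX-E$k$-LIN2, the exponent $c$ depends on a given bound on the number of near-optimal assignments. For MAX-$k$-CSP, it depends on the optimum value and the irregularity of the instance.

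We give short proofs of both theorems, for weighted instances and without knowledge of the optimum value. For MAX-E$k$-LIN2 we obtain the same exponent under the same hypothesis, by taking the best of a batch of random points and scanning one Hamming sphere around it. For MAX-$k$-CSP we show that sampling and local search are unnecessary. Textbook branch-and-bound suffices, because each level of its search tree embeds into a tail event to which McDiarmid's inequality applies. This algorithm is deterministic, and its exponent $c$ is at least as large as the original one on every instance.
\end{abstract}

% ==================================================
\section{Introduction}

\subsection{Background}
Quantum search minimizes a function $H$ on $\cube^n$ with $O(2^{n/2})$ evaluations~\cite{DH96}. The short-path algorithm of Hastings~\cite{Has18}, in the form analyzed by Dalzell, Pancotti, Campbell, and Brand\~ao~\cite{DPCB23}, lowers this to $2^{(1-c)n/2}$ on suitable instances of the two problems defined below. Le Gall and Tamaki~\cite{LT26} then found classical algorithms with running time $2^{(1-c')n}$, where $c'>c$, under the same conditions.

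We write $\Hmin$ for the minimum of $H$ and fix a minimizer $x^\ast$. As in~\cite{LT26}, instances have encoding length $\poly(n)$, the notation $O^\ast(\cdot)$ hides factors $2^{o(n)}$, and $h$ is the binary entropy function.

\paragraph{MAX-E$\boldsymbol{k}$-LIN2.}
Here $H$ is a nonzero linear combination of monomials, each a product of exactly $k\ge1$ distinct variables. Its mean is zero, so $\Hmin<0$. The algorithms are given $\gamma,\eta\in[0,1]$ with the promise that
\begin{equation}\label{eq:cond}
|T_\eta|\le 2^{(1-\gamma)n},\qquad\text{where}\quad T_\eta=\{x:H(x)\le(1-\eta)\Hmin\}.\tag{$\star$}
\end{equation}

\paragraph{Weighted MAX-$\boldsymbol{k}$-CSP.}
Here $H=\sum_{j=1}^m C_j$. Constraint $j$ has a rational weight $w_j>0$ and a truth table on $k_j\le k$ variables with $s_j$ satisfying rows, where $0<s_j<2^{k_j}$. The term $C_j$ equals $-w_j$ on the satisfying rows and $w_js_j/(2^{k_j}-s_j)$ on the others, so it has mean zero. Let $d_i$ be the total weight of the constraints containing variable $i$, and put
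\[
W=\sum_j w_j,\qquad \Sigma=\sum_i d_i\le kW,\qquad D=\frac{n\sum_i d_i^2}{\Sigma^2},\qquad
\Lambda=\max_j\frac{2^{k_j}}{2^{k_j}-s_j}\le 2^k .
\]

\paragraph{Main question.}
The algorithms of~\cite{LT26} draw a point from $T_\eta$ by rejection sampling and search a Hamming ball around it. The analysis constructs a large set of good centers for each problem, and two further reductions remove the need to know $\Hmin$. We ask:
\begin{center}
\emph{How much of this machinery do the two theorems need?}
\end{center}

\subsection{Statement of the results}

\paragraph{First result: MAX-E$\boldsymbol{k}$-LIN2.}
Part (a) below gives Theorem~4.1 of~\cite{LT26}, including its extension to unknown $\Hmin$. Part (b) gives their Theorem~1.1.

\begin{theorem}\label{th:lin}
There is a randomized algorithm that, given $\gamma,\eta\in[0,1]$ and an instance of MAX-E$k$-LIN2 satisfying \eqref{eq:cond}, finds a minimizer with probability at least $1-e^{-n}$ in time $O^\ast(2^{(1-c_A)n})$, where
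\begin{enumerate}
\item[(a)] $c_A=\min\{\gamma,h(q_\eta)\}$ with $q_\eta=\frac{1-(1-\eta)^{1/k}}{2}$, if $k$ is fixed;
\item[(b)] $c_A=\min\{\gamma,h(\frac{\eta}{2k})\}$, if $k$ is allowed to grow with $n$.
\end{enumerate}
The algorithm is not given $\Hmin$.
\end{theorem}

\paragraph{Second result: MAX-$\boldsymbol{k}$-CSP.}
For this problem the simpler proof gives a stronger statement.

\begin{theorem}\label{th:csp}
There is a deterministic algorithm that finds a minimizer of any instance of weighted MAX-$k$-CSP in time $\poly(n)\,2^{(1-c_B)n}$, where
\[
c_B=\frac{2}{\ln 2}\cdot\frac{1}{\Lambda^2D}\left(\frac{|\Hmin|}{\Sigma}\right)^2 .
\]
The algorithm is not given $\Hmin$.
\end{theorem}

Theorem~4.5 of~\cite{LT26} gives, for each fixed $\eta\in(0,1)$, a randomized algorithm with exponent
\[
\min\left\{(1-\eta)^2c_B,\ \frac12\,h\!\left(\frac{\eta|\Hmin|}{\Lambda\Sigma}\right)\right\}\le c_B .
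\]
Theorem~\ref{th:csp} therefore implies it for every $\eta$. To compare with the explicit bounds in that paper, put $\Delta=|\Hmin|/W$ and $D'=n\sum_i d_i^2/(kW)^2\le D$. Then
\[
c_B=\frac{2}{\ln2}\cdot\frac{\Delta^2}{\Lambda^2k^2D'}\ \ge\ 2.8853\cdot\frac{\Delta^2}{2^{2k}k^2D'} .
\]
This implies their Corollary~4.7 (stated with $D$) and their Theorem~1.2 (stated with $D'$), in which the leading constant is $1/(2\ln 2)\approx0.7213$.

\paragraph{Quantum algorithms.}
Standard quantum routines accelerate both algorithms. This recovers Theorems~1.3 and~1.4 of~\cite{LT26}.

\begin{corollary}\label{cor:quantum}
Under the hypotheses of Theorems~\ref{th:lin} and~\ref{th:csp}, bounded-error quantum algorithms find a minimizer in time $O^\ast(2^{(1-c_A)n/2})$ and $O^\ast(2^{(1-c_B)n/2})$, respectively.
\end{corollary}

\subsection{Overview of the techniques}

\paragraph{One batch and one sphere.}
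Draw about $2^{\gamma n}$ random points. If one of them lies in $T_\eta$, then with probability at least $1/2$ no other does, and it is the best of the batch. Keeping the best point thus replaces the membership test for $T_\eta$, and $\Hmin$ is never needed.

To find good centers, we keep the Markov argument of~\cite[Proposition~3.2]{LT26} but apply it to the uniform distribution on a single sphere around $x^\ast$. A probability is then already a count, and the region to be searched is a sphere of exactly the same size. These two changes remove the typical-shell and ball-volume estimates of~\cite[Section~5.1]{LT26} and the separate reduction of~\cite[Appendix~B]{LT26}.

\paragraph{A search tree inside a tail event.}
For MAX-$k$-CSP we take a different route and assign the variables one at a time. The lower bound attached to a partial assignment is the average of $H$ over its completions, minus a fixed allowance for each unassigned variable. The key observation is that the total allowance is the value at $(1,\dots,1)$ of a \emph{linear function} of the unassigned variables. Subtracting this linear function from the average gives a function on the full cube that has mean zero and obeys the same difference bounds as $H$. The partial assignments that survive at a given depth inject into the lower tail of this function, and McDiarmid's inequality counts them.

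The proof in~\cite{LT26} also applies McDiarmid's inequality, to $H$ itself, as one step among several. Here it is the only estimate. There are no light variables, Hamming balls, or entropy bounds, no parameter $\eta$ to balance, and no guessing of $\Hmin$ (compare Sections~2, 3.2 and~5.2 and Appendix~C of~\cite{LT26}).

\subsection{Related work and organization}

\paragraph{Other related works.}
The closest work is~\cite{LT26}. Our batch rule is a one-survivor form of the ranking rule in its Appendix~B, and our difference bounds are those of its Proposition~4.4. Searching around random assignments that score well was used earlier by Lincoln and Yedidia~\cite{LY19} for random $k$-SAT. Ozgul and Chakrabarti~\cite{OC26} revisit the algorithms of~\cite{LT26} and obtain super-quadratic quantum speedups over them. They keep the ball of light variables for MAX-$k$-CSP, and their bounds for MAX-E$k$-LIN2 depend on the maximum weighted degree.

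Best-first search is classical~\cite{HNR68}, as is scoring a partial assignment by a conditional expectation. Montanaro~\cite{Mon20} bounded the size of a branch-and-bound tree for random Sherrington--Kirkpatrick instances. Swernofsky and Xu~\cite{SX26} solve semi-random MAX-$k$-CSP by pruning on local derivatives, and they also discuss pruning on the partial score by means of Chernoff bounds. Both analyses use the randomness of the instance, whereas ours is worst-case. Finally, Alman, Li, Pant, Pratt, and Williams~\cite{ALPPW26} recently obtained time $2^{(1-\delta_k)n}\poly(n,m)$, for some $\delta_k>0$, on all unweighted instances. We do not use their result, and we make no comparison between our exponents and those of~\cite{ALPPW26} or the quantum exponents of~\cite{OC26}.

\paragraph{Organization of the paper.}
Section~\ref{sec:principles} analyzes the two algorithms for a general objective. Section~\ref{sec:spheres} estimates the average of a monomial over a sphere. Section~\ref{sec:main} deduces the stated results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:space}, which the main results do not need, shows that Theorem~\ref{th:csp} also holds in polynomial space.

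% ==================================================
\section{Two Search Principles for Exact Optimization}\label{sec:principles}

In this section $H$ is any real function on $\cube^n$ that can be evaluated in polynomial time.

\subsection{Searching around the best of a batch}

The \emph{$r$-sphere} around a point is the set of the $\binom nr$ points at Hamming distance exactly $r$ from it. Given integers $L\ge1$ and $0\le r\le n$, one \emph{round} is the following procedure.
\begin{quote}
Draw $L$ independent uniform points $X_1,\dots,X_L$ and keep one with the least value of $H$. Return a point with the least value of $H$ on the $r$-sphere around it.
\end{quote}

\begin{proposition}[Batch search]\label{prop:batch}
Let $M=\binom nr$. Suppose that for some $\tau$ the set $T=\{x:H(x)\le\tau\}$ satisfies $(L-1)|T|\le2^{n-1}$ and contains at least $M/n$ points of the $r$-sphere around $x^\ast$. Then, given only $L$ and $r$, one can find a minimizer with probability at least $1-e^{-n}$ in time
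\[
\poly(n)\left(\frac{2^n}{L}+\frac{2^n}{M}\right).
\]
\end{proposition}

\begin{proof}
Let $S$ be the intersection of $T$ with the $r$-sphere around $x^\ast$. Let $E_i$ be the event that $X_i\in S$ and $X_j\notin T$ for all $j\ne i$. On this event the round keeps $X_i$, examines $x^\ast$, and so returns a minimizer. The events $E_i$ are disjoint, and a union bound over $j$ gives
\begin{equation}\label{eq:p}
\sum_{i=1}^L\Pr[E_i]\ \ge\ L\cdot\frac{|S|}{2^n}\left(1-\frac{(L-1)|T|}{2^n}\right)\ \ge\ \frac{LM}{n2^{n+1}}=:p .
\end{equation}
In particular $p\le1$. Run $\lceil n/p\rceil\le 2n/p$ rounds and output the best result. This fails with probability at most $(1-p)^{n/p}\le e^{-n}$, and it evaluates $H$ at most $(2n/p)(L+M)=4n^22^n(1/L+1/M)$ times.
\end{proof}

\subsection{Best-first branch-and-bound}\label{sub:bb}

Let $\Gamma_1,\dots,\Gamma_n\ge0$, with $V=\sum_j\Gamma_j^2>0$. Call a function on $\cube^n$ \emph{$\Gamma$-bounded} if, for every $j$, flipping $x_j$ changes its value by at most $\Gamma_j$. McDiarmid's inequality~\cite{McD89} states that if $F$ is $\Gamma$-bounded and has mean zero under the uniform distribution, then
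\begin{equation}\label{eq:mcd}
|\{x:F(x)\le-t\}|\le 2^ne^{-2t^2/V}\qquad\text{for all }t\ge0 .
\end{equation}

Assume in this subsection that $H$ is $\Gamma$-bounded and has mean zero. For a \emph{prefix} $y\in\cube^i$, where $0\le i\le n$, let $A(y)$ be the average of $H$ over all completions of $y$, and define
\[
\ell(y)=A(y)-\frac12\sum_{j>i}\Gamma_j .
\]
Note that $\ell(y)=H(y)$ when $i=n$.

\begin{lemma}[Few prefixes have a low bound]\label{lem:prefix}
The following hold.
\begin{enumerate}
\item If $y$ is a prefix of $x\in\cube^n$, then $\ell(y)\le H(x)$.
\item For every $i$ and every $t\ge0$, at most $2^ne^{-2t^2/V}$ prefixes $y$ of length $i$ satisfy $\ell(y)\le-t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ be the prefix of $x$ of length $i$. A uniform completion of $y$ differs from $x$ in each coordinate $j>i$ with probability $1/2$. Hence $A(y)\le H(x)+\frac12\sum_{j>i}\Gamma_j$, which is Item~1.

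For Item~2, define on the full cube
\[
F(x)=A(x_1,\dots,x_i)-\frac12\sum_{j>i}\Gamma_jx_j .
\]
Both terms have mean zero. Flipping $x_j$ with $j\le i$ affects only the first term, and changes it by at most $\Gamma_j$ because $A$ is an average of values of $H$. Flipping $x_j$ with $j>i$ affects only the second term, and changes it by $\Gamma_j$. So \eqref{eq:mcd} applies to $F$. Since $\ell(y)=F(y,1,\dots,1)$, the claim follows.
\end{proof}

\begin{proposition}[Best-first search]\label{prop:bb}
If $\ell$ is computable in polynomial time, then a minimizer of $H$ can be found deterministically in time $\poly(n)\,2^ne^{-2\Hmin^2/V}$.
\end{proposition}

\begin{proof}
Keep a heap of prefixes, initially containing only the empty one. Repeatedly remove a prefix with the least value of $\ell$. If it has length $n$, output it and stop. Otherwise insert its two one-bit extensions.

Before each removal the heap contains a prefix of $x^\ast$. By Item~1 of Lemma~\ref{lem:prefix}, every removed prefix $y$ therefore has $\ell(y)\le\Hmin$. In particular the output is a minimizer. No prefix is removed twice, so Item~2 with $t=-\Hmin\ge0$ bounds the number of removals by $(n+1)2^ne^{-2\Hmin^2/V}$. Each step takes polynomial time, since the heap has fewer than $2^{n+1}$ entries.
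\end{proof}

% ==================================================
\section{Analysis of Hamming Spheres}\label{sec:spheres}

Let $z$ be uniform among the vectors in $\cube^n$ with exactly $r$ entries equal to $-1$. By symmetry, all products of $k$ distinct coordinates of $z$ have the same mean, which we call $\lambda_r$. It is the normalized Krawtchouk value $\sum_j(-1)^j\binom kj\binom{n-k}{r-j}/\binom nr$, so it can be computed in polynomial time.

\begin{lemma}[Mean of a monomial on a sphere]\label{lem:lambda}
For $1\le k\le n$ and $0\le r\le n$,
\[
\lambda_r\ge\left(1-\frac{2r}{n}\right)^k-\frac{k(k-1)}{n}
\qquad\text{and}\qquad
\lambda_r\ge1-\frac{2kr}{n}.
\]
\end{lemma}

\begin{proof}
Choose indices $i_1,\dots,i_k$ uniformly from $[n]$, independently of each other and of $z$. The product $z_{i_1}\cdots z_{i_k}$ has mean $(1-2r/n)^k$. Conditioned on the indices being distinct, it has mean $\lambda_r$. They fail to be distinct with probability $\delta\le\binom k2/n$. Hence
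\[
(1-2r/n)^k\le(1-\delta)\lambda_r+\delta\le\lambda_r+2\delta,
\]
which gives the first bound. For the second, $z_1\cdots z_k=1$ unless some factor is $-1$, and this has probability at most $kr/n$.
\end{proof}

% ==================================================
\section{Proof of the Main Results}\label{sec:main}

\subsection{Case 1: MAX-E\texorpdfstring{$k$}{k}-LIN2}

\begin{proof}[Proof of Theorem~\ref{th:lin}]
If $\eta=0$, then $c_A=0$ and exhaustive search suffices, so assume $\eta>0$. Take $L=\lceil2^{\gamma n-1}\rceil$. Let $r$ be the largest integer in $[0,n/2]$ such that
\begin{equation}\label{eq:radius}
\lambda_r\ge1-\eta+\frac\eta n .
\end{equation}
It exists because $\lambda_0=1$.

We apply Proposition~\ref{prop:batch} with $T=T_\eta$. Condition \eqref{eq:cond} gives $(L-1)|T_\eta|\le2^{n-1}$. Let $X$ be the coordinatewise product of $x^\ast$ and $z$, so that $X$ is uniform on the $r$-sphere around $x^\ast$. Every monomial of $H$ has degree exactly $k$, so $\E[H(X)]=\lambda_r\Hmin$. Markov's inequality for the nonnegative variable $H(X)-\Hmin$ yields
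\[
\Pr[X\notin T_\eta]=\Pr\bigl[H(X)-\Hmin>\eta|\Hmin|\bigr]\le\frac{1-\lambda_r}{\eta}\le1-\frac1n .
\]
Both hypotheses of the proposition thus hold. By the standard bound $\binom nr\ge2^{nh(r/n)}/(n+1)$ \cite[Lemma~10.2]{MU17}, the running time is at most
\[
\poly(n)\,2^{(1-\min\{\gamma,\,h(r/n)\})n}.
\]

It remains to bound $r$ from below, using the two inequalities of Lemma~\ref{lem:lambda} in turn.
\begin{enumerate}
\item[(a)] For fixed $k$, put $\varepsilon=(k^2/n)^{1/k}=o(1)$. Any integer $0\le s\le(q_\eta-\varepsilon)n$ has
\[
(1-2s/n)^k\ge(1-2q_\eta)^k+\varepsilon^k=1-\eta+k^2/n .
\]
Hence $\lambda_s\ge1-\eta+k/n$, and $s$ satisfies \eqref{eq:radius}. So $r/n\ge q_\eta-\varepsilon-1/n$.
\item[(b)] For any $k$, an integer $0\le s\le\eta(n-1)/(2k)$ has $\lambda_s\ge1-2ks/n\ge1-\eta+\eta/n$. So $r/n\ge\eta/(2k)-2/n$.
\end{enumerate}
Since $h$ is increasing and uniformly continuous on $[0,1/2]$, both claims follow.
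\end{proof}

\subsection{Case 2: weighted MAX-\texorpdfstring{$k$}{k}-CSP}

\begin{proof}[Proof of Theorem~\ref{th:csp}]
The objective has mean zero. The two values of $C_j$ differ by $w_j2^{k_j}/(2^{k_j}-s_j)\le\Lambda w_j$, so $H$ is $\Gamma$-bounded with $\Gamma_i=\Lambda d_i$. We compute $A(y)$, and hence $\ell(y)$, in polynomial time by averaging each $C_j$ over the rows of its truth table that agree with $y$. Proposition~\ref{prop:bb} applies with
\[
V=\Lambda^2\sum_i d_i^2=\frac{\Lambda^2D\Sigma^2}{n},
\]
and for this value $e^{-2\Hmin^2/V}=2^{-c_Bn}$.
\end{proof}

\subsection{Quantum algorithms}

The classical proofs are now complete. For Corollary~\ref{cor:quantum} we use three known results, none of which requires the minimum value as input.
\begin{enumerate}
\item[(Q1)] A minimum of $N$ values can be found with probability at least $1/2$ using $O(\sqrt N)$ quantum queries~\cite{DH96}.
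\item[(Q2)] Suppose a quantum circuit outputs a minimizer of $H$ with probability at least a known $p$. Then $O(1/\sqrt p)$ uses of the circuit, its inverse, and $H$ find a minimizer with bounded error~\cite[Theorem~49]{AGGW20}.
\item[(Q3)] Consider a binary tree of depth $n$ whose nodes have nonnegative integer costs that are computable in time $\poly(n)$ and do not decrease from parent to child. Suppose $N$ nodes cost no more than the cheapest leaf. Then a quantum algorithm finds a cheapest leaf with bounded error in time $\poly(n)\sqrt N$~\cite{Mon20}.
\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{cor:quantum}]
For MAX-E$k$-LIN2, note that \eqref{eq:p} uses only pairwise independence. Identify the cube with the field $\mathbb F_{2^n}$ and take $X_i=au_i+b$, where $a,b$ are independent and uniform and $u_1,\dots,u_L$ are the first $L$ field elements. Each $X_i$ can now be computed from $(a,b,i)$ in polynomial time. Two calls to (Q1) perform a round in time $\poly(n)(\sqrt L+\sqrt M)$, and return a minimizer with probability at least $p/4$. By (Q2) the total time is $\poly(n)\bigl(\sqrt{2^n/L}+\sqrt{2^n/M}\bigr)$, with $L$ and $M$ as in the proof of Theorem~\ref{th:lin}.

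For MAX-$k$-CSP, let $y$ have length $i<n$. The value $A(y)$ is the midpoint of $A(y,1)$ and $A(y,-1)$, which differ by at most $\Gamma_{i+1}$. Hence $\ell(y,\pm1)\ge\ell(y)$. After subtracting its value at the root and clearing denominators, $\ell$ is a cost function as in (Q3). Lemma~\ref{lem:prefix} gives $N\le(n+1)2^{(1-c_B)n}$.
\end{proof}

% ==================================================
\section{Concluding Remarks}\label{sec:conclusion}

\paragraph{Generality.}
Proposition~\ref{prop:bb} does not refer to constraints or to their arity. It applies to any objective with known difference bounds and computable conditional averages. For such an objective, McDiarmid's upper bound on the \emph{number} of minimizers is also, up to a polynomial factor, an upper bound on the \emph{time} needed to find one.

\paragraph{Barriers.}
The hard instances identified in~\cite{LT26} remain outside our analysis: $c_B$ tends to zero when $\Delta\to0$ or $D\to\infty$. Our algorithm for MAX-E$k$-LIN2 is also still randomized. We do not know whether the exponent of Theorem~\ref{th:lin} can be reached deterministically under \eqref{eq:cond} alone.

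% ==================================================
\appendix
\section{Running in Polynomial Space}\label{app:space}

The algorithm of Theorem~\ref{th:lin} stores only running minima, so it uses polynomial space. The heap in Proposition~\ref{prop:bb} may be exponentially large, but it can be avoided by the standard method of iterative deepening.

Put $G=\sum_j\Gamma_j$. Item~1 of Lemma~\ref{lem:prefix}, applied to the empty prefix, gives $|\Hmin|\le G/2$. For $t=G,\ G-G/n,\ \dots,\ 0$ in this order, traverse the tree of prefixes depth-first, discarding each prefix with $\ell(y)>-t$ together with its subtree. Stop after the first traversal in which a full assignment survives, and output the best survivor. No full assignment survives while $t>|\Hmin|$, and $x^\ast$ survives as soon as $t\le|\Hmin|$. The output is therefore a minimizer, and every value of $t$ that is used satisfies $t\ge|\Hmin|-G/n$. Consequently
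\[
t^2\ \ge\ \Hmin^2+2|\Hmin|\,(t-|\Hmin|)\ \ge\ \Hmin^2-\frac{G^2}{n}\ \ge\ \Hmin^2-V,
\]
where the last step is the Cauchy--Schwarz inequality. By Item~2 of Lemma~\ref{lem:prefix}, each of the at most $n+1$ traversals keeps at most $e^2(n+1)2^ne^{-2\Hmin^2/V}$ prefixes. The time bound of Theorem~\ref{th:csp} thus holds in polynomial space.

\end{document}
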